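# LEARNING MIXTURES OF AXIS-ALIGNED BOXES FROM QUASI-POLYNOMIALLY MANY SAMPLES, IN ONE PASS WITH POLYNOMIAL MEMORY AND DECODING TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single pass streaming algorithm that learns a mixture of $k$ uniform distributions on axis-aligned boxes in $d$ dimensions, with $b$-bit coordinates, to $L^1$ error $\epsilon$. The boxes may overlap, and an adversary may order the samples. The algorithm needs $n=(kdb)^{O(\log k)}/\epsilon^2$ samples. Its memory, its time per sample, and its time after the pass are all polynomial in $k,d,b$ and $\log n$. The output is not itself a mixture, but it is a distribution that can be evaluated and sampled efficiently.

The previous pass-efficient algorithm used memory exponential in $d$. Even for Boolean subcubes and unlimited memory, the previous running time with polynomial dependence on $1/\epsilon$ had a factor exponential in $k$. We also show that, for $k$ polynomial in $d$ and $\epsilon=d^{-\Theta(\log k)}$, any algorithm with polynomial memory and polynomially many passes needs $d^{\Omega(\log k)}/\epsilon^2$ samples.

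## 1. Introduction

A data set that is too large for main memory can still be scanned cheaply. The pass-efficient model of Drineas and Kannan [14] therefore charges an algorithm for its passes, for its memory, and for the time it spends on each element. The data themselves are the plentiful resource.

Chang and Kannan [7] studied density estimation in this model. The stream holds $n$ independent samples, in adversarial order, from a mixture $F$ of $k$ uniform distributions. The goal is to find $G$ with $\|F-G\|_1\le\epsilon$. For intervals on the line they gave a $2\ell$-pass algorithm with memory $\tilde O(k^3/\epsilon^{2/\ell})$, and they extended it to mixtures of rectangles in the plane with bounded density. Chang [6] treated boxes in $\mathbb R^d$, using $2\ell+1$ passes and memory $\tilde O(k^2d^4/\epsilon^{2/\ell}+(2k)^d)$.

High dimension presents two obstacles. First, $k$ overlapping boxes can create exponentially many regions of constant density, so the regions cannot be estimated one by one. Second, mixtures of boxes encode noisy parities of about $\log k$ variables [8], so a polynomial total running time is not to be expected. The best one can hope for is that the length of the stream is the only super-polynomial cost. We show that this can be achieved, in one pass.

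Our technique starts from a property of indicator functions. Let $f$ be a linear combination of $k$ boxes, and let $z,z'$ be the slices obtained by fixing its first coordinate in two ways. A box contributes to at most two of $z$, $z'$ and $z-z'$, so one of these three involves at most $2k/3$ boxes. From this we deduce that $\|f\|_1$ is controlled by the marginals of $f$ on $O(\log k)$ coordinates, whatever the coefficients of $f$.

There are too many such marginals to store, but they form tensors of low rank. Subroutine SKETCH recovers these tensors in compressed form from polynomially many counters.

The main difficulty is to get from the marginals to the density in polynomial time. Rebuilding $F$ one coordinate at a time could multiply the error $d$ times in succession. Subroutine RESOLVE instead uses a recursion of depth $O(\log k)$, and within one level the errors only add. When it cannot proceed, it tries all three of $z,z',z-z'$. Successful calls are remembered, and a determinant argument shows that there are few of them. Failed calls cost only a further factor of $3^{O(\log k)}$.

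### 1.1. Our Results

Throughout, $k\ge2$, and our algorithms succeed with probability at least $9/10$.

1. In Section 2, we prove that every real linear combination $f$ of indicators of $k$ finite product sets satisfies
$$\|f\|_1\le\sum_{|S|\le\log_{3/2}k}2^{|S|}\,\|f_S\|_1 ,$$
where $f_S$ is the marginal of $f$ on the coordinates in $S$.

2. In Sections 3 and 4, we give a single pass algorithm that learns a mixture of $k$ boxes with $b$-bit coordinates from $n=(kdb)^{O(\min\{d,\log k\})}/\epsilon^2$ samples. Memory, time per sample and decoding time are polynomial in $k,d,b,\log n$. The sides of a box may also be unions of $q$ intervals, with $bq$ in place of $b$ in these bounds.

3. In Section 5, we show that an $\ell$-pass algorithm with $S$ bits of memory needs $\Omega\big(\min\{R,1/\epsilon\}/(\ell S\epsilon^2)\big)$ samples, where $R=\binom d{\lfloor\log_2k\rfloor}$ and $k<2^d$.

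4. In Sections 6 and 7, we apply the algorithm to continuous mixtures in $[0,1]^d$ with density at most $w$, where $(kd\log(2w/\epsilon))^{O(\log k)}/\epsilon^2$ samples suffice, and to learning ensembles of decision trees from noisy labels when the examples come from a mixture of boxes.

The polynomials have large degree, and we have not tried to reduce it. All upper bounds assume that the data follow the stated model exactly.

### 1.2. Related Work

Guha and McGregor [18] improved the one-dimensional algorithm of [7]. The memory lower bound of [7] concerns a more general problem with up to $1/\epsilon$ components, so it does not conflict with our polylogarithmic dependence on $1/\epsilon$.

*Histogram problems.* Gilbert et al. [17] maintain one-dimensional histograms in one pass through their Haar coefficients, which we also use. The multidimensional algorithms of Thaper et al. [24] and of Diakonikolas, Li and Schmidt [12] take time exponential in $d$.

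*Mixtures of product distributions.* Feldman, O'Donnell and Servedio [16] learn discrete product mixtures in time polynomial for fixed $k$. The closest work is that of Chen and Moitra [8] on mixtures of subcubes, the case $b=1$. They show that moments of order $2\log k$ determine such a mixture. They learn it in time $d^{O(\log k)}\mathrm{poly}(1/\epsilon)$ times a factor $k^{O(k^3)}$. Our total time for subcubes is $(kd)^{O(\log k)}\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$. Their algorithm needs fewer samples when $k$ is fixed, and it outputs a mixture. Our Theorem 2.3 is a quantitative form of their identifiability result, valid for all product sets. No such statement holds for general product distributions, whose mixtures can differ and yet agree on all moments of order $\Omega(\sqrt k)$ [8].

*Learning mixtures of Gaussians.* Liu and Li [22] and Diakonikolas and Kane [11] compute implicitly with moment tensors of logarithmic order. See [13] for recent polynomial-time density estimation of Gaussian location mixtures. These works do not address adversarially ordered streams.

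*Techniques.* SKETCH adapts two-sided tensor train sketching [19, 21] and the bit-testing method for sparse vectors [9]. The logarithmic recursion depth in RESOLVE is inspired by Ehrenfeucht and Haussler [15]. The base $3/2$ also appears in a circuit lower bound for parity [2]. Our libraries are a variant of barycentric spanners [1]. Hypotheses in matrix product form have been learned with membership queries [3] and with conditional samples [23], neither of which is available here.

## 2. Preliminaries

### 2.1. Structure of Mixtures

Let $\Omega=\{0,\dots,2^b-1\}$. A *product set* is a set $A_1\times\dots\times A_d\subseteq\Omega^d$. It is a *$q$-box* if every side $A_i$ is a union of at most $q$ intervals, and a *box* if every side is an interval. We write $U_A$ for the uniform distribution on $A$.

The norm $\|\cdot\|_1$ is the sum of absolute values. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The marginal $f_S$ is obtained by summing $f$ over the coordinates outside $S$.

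**DEFINITION 2.1.** *The* size *of a function $f$ is the least number of product sets whose indicators have $f$ in their linear span.*

Multiplying $f$ by a function of one coordinate and summing over that coordinate does not increase its size.

**LEMMA 2.2.** *Let $f$ have size at most $k$, and let $z=f(a,\cdot)$ and $z'=f(a',\cdot)$. Then one of $z$, $z'$, $z-z'$ has size at most $2k/3$.*

*Proof.* Fix a representation of $f$ by at most $k$ product sets. If the first side of a set contains both $a$ and $a'$, its contribution to $z-z'$ cancels. Otherwise it is absent from $z$ or from $z'$. The three sizes therefore sum to at most $2k$. □

**THEOREM 2.3.** *If $f$ has size less than $(3/2)^{h+1}$, then*
$$\|f\|_1\le \rho_h(f):=\sum_{|S|\le h}2^{|S|}\|f_S\|_1 .$$

*Proof.* We use induction on the number of coordinates, for all $h\ge-1$ at once. If $h=-1$, then $f=0$. If there are no coordinates and $h\ge0$, the two sides are equal.

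Otherwise let $k'$ be the size of $f$, let $z_a=f(a,\cdot)$, and let $g=\sum_az_a$. Let $A$ be the set of $a$ for which $z_a$ has size greater than $2k'/3$. By Lemma 2.2, $z_a-z_{a'}$ has size at most $2k'/3<(3/2)^h$ for all $a,a'\in A$.

If $A\neq\emptyset$, let $\bar z$ be the average of $z_a$ over $A$. Then $|A|\bar z=g-\sum_{a\notin A}z_a$. Using $\|z_a\|_1\le\|\bar z\|_1+\|z_a-\bar z\|_1$ for $a\in A$, we get
$$\|f\|_1\le\|g\|_1+2\sum_{a\notin A}\|z_a\|_1+\frac1{|A|}\sum_{a,a'\in A}\|z_a-z_{a'}\|_1 .$$
If $A=\emptyset$, this holds without the last term. Apply the inductive hypothesis to each function on the right, and then the triangle inequality for $\rho_{h-1}$. This gives
$$\|f\|_1\le\rho_h(g)+2\sum_a\rho_{h-1}(z_a).$$
The right side equals $\rho_h(f)$, because $\sum_a\|(z_a)_S\|_1=\|f_{S\cup\{1\}}\|_1$. □

### 2.2. Moment Tensors

To cover labeled data as well, we let the stream consist of $n$ independent copies of a pair $(X,Y)\in\Omega^d\times\{-1,1\}$. We put $F(x)=\mathbf E[Y\cdot 1_{X=x}]$ and assume that
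$$F=\sum_{j=1}^kw_jU_{B_j},\qquad w_j\in\mathbb R,\quad B_j\text{ a $q$-box}.\tag{2.1}$$
A mixture is the case $Y\equiv1$. Set
$$N=4kdbq,\qquad H=1+\min\{d,\lfloor\log_{3/2}k\rfloor\}.$$
Note that $3^H\le3k^3$. In Sections 3 and 4, "polynomial" means polynomial in $N$ and $\log n$.

The *Haar functions* on $\Omega$ are the constant $1$ and, for each dyadic interval of length at least two, the function equal to $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Exactly $b+1$ of them are nonzero at each point. Every $u:\Omega\to\mathbb R$ satisfies
$$u=\sum_\psi\langle u,\psi\rangle\,\psi/\|\psi\|_1.\tag{2.2}$$

An *index* is a pair $\iota=(i,\psi)$ of a coordinate and a Haar function. Let $I$ be the set of indices. The *moment tensor* $T_s(f)$ has entries
$$T_s(f)\big((i_1,\psi_1),\dots,(i_s,\psi_s)\big)=\sum_xf(x)\prod_{p=1}^s\psi_p(x_{i_p})$$
when $i_1<\dots<i_s$ are coordinates of $f$. Its other entries are zero. We write $T_s=T_s(F)$.

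Expanding each marginal by (2.2) in Theorem 2.3 gives, for every $f$ of size at most $k$ on at most $d$ coordinates,
$$\|f\|_1\le2^H\sum_{s=0}^H\|T_s(f)\|_1.\tag{2.3}$$

Call $(i,\psi)$ *active* if $\psi$ is not orthogonal to the indicator of the $i$th side of some $B_j$.

**LEMMA 2.4.** *There are fewer than $N$ active indices, and an entry of $T_s$ vanishes unless all its indices are active. For $0<p<s$, the matrix obtained from $T_s$ by using the first $p$ indices as the row index has rank at most $kd$.*

*Proof.* The indicator of a side changes value in at most $2q$ places. A nonconstant Haar function is orthogonal to it unless its support straddles such a place, and each place is straddled by at most $b$ of them. So there are at most $d(2kqb+1)<N$ active indices.

On increasing tuples, the entries of $T_s(U_{B_j})$ are products with one factor per index. This proves the vanishing. It also shows that the rows of $T_s(U_{B_j})$ with a given value of $i_p$ form a matrix of rank at most one. □

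**DEFINITION 2.5.** *A* test *of order $s$ is a list $\alpha=((i_1,\phi_1),\dots,(i_s,\phi_s))$ with $i_1<\dots<i_s$ and $\phi_p:\Omega\to[-1,1]$. It is a* $t$-test *if all its coordinates are at most $t$. Its* section *is then*
$$F_{\alpha,t}(x_{t+1},\dots,x_d)=\sum_{x_1,\dots,x_t}F(x)\prod_p\phi_p(x_{i_p}).$$

Every section $F_{\alpha,t}$ lies in the space $V_t$ spanned by the indicators of the projections of $B_1,\dots,B_k$ onto coordinates $t+1,\dots,d$.

## 3. A Single Pass Algorithm

A function is in *matrix product form* if it is written as $W_1(x_1)\cdots W_s(x_s)$, where the first factor is a row and the last is a column. Its *width* is the largest dimension of a factor.

**THEOREM 3.1.** *Assume (2.1). Algorithm BOXES makes one pass, and its memory, time per sample and time after the pass are polynomial. Its output does not depend on the order of the stream. With probability at least $0.95$, it outputs a function $G$ with*
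$$\|F-G\|_1\le N^{O(H)}/\sqrt n .$$
*The function $G$ is in matrix product form of polynomial width, and each factor is a step function with polynomially many steps.*

The pass is made by subroutine SKETCH. We prove its guarantee in Section 4.

**THEOREM 3.2.** *Assume (2.1). There are numbers $r=N^{O(1)}$ and $n^{-1/2}\le\nu\le N^{O(H)}n^{-1/2}$, computable from the parameters, with the following property. In one pass, with polynomial memory, time per sample and final time, SKETCH outputs a set $\Lambda$ of $N^{O(1)}$ indices and tensors $\hat T_0,\dots,\hat T_{2H}$. The output does not depend on the order of the stream. Each tensor is in matrix product form of width at most $r$, and vanishes on tuples having an index outside $\Lambda$. With probability at least $0.95$, $\|\hat T_s-T_s\|_1\le\nu$ for all $s\le 2H$.*

The error bounds of this section are conditioned on this event. Put
$$M=(2N)^H,\quad \eta=2^{H+1}(H+1)\nu,\quad\theta=(H+1)M\eta,\quad D=(H+1)^2r,\quad m=3|\Lambda|+1 .$$

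### 3.1. Cells and signatures

For each coordinate $i$, cut $\Omega$ at the ends and the middle of the support of every $\psi$ with $(i,\psi)\in\Lambda$. This gives at most $m$ intervals, the *cells* of coordinate $i$. Let $E_i$ be the operator that averages a function over each cell of coordinate $i$.

**LEMMA 3.3.** *For every $(i-1)$-test $\alpha$, we have $\|F_{\alpha,i-1}-E_iF_{\alpha,i-1}\|_1\le\eta$.*

*Proof.* Taking the section commutes with $E_i$ and does not increase the $L^1$ norm. It is therefore enough to bound $\|F-E_iF\|_1$.

Let $F^\psi=\sum_{x_i}\psi(x_i)F(x)$, a function of size at most $k$ of the other coordinates. Expand $F$ in coordinate $i$ by (2.2). The terms with $(i,\psi)\in\Lambda$ are fixed by $E_i$, so
$$\|F-E_iF\|_1\le2\sum_{\psi:(i,\psi)\notin\Lambda}\|F^\psi\|_1 .$$
Apply (2.3) to each $F^\psi$. The moments that occur are distinct entries of $T_1,\dots,T_{H+1}$, each with an index outside $\Lambda$. The estimates $\hat T_s$ vanish on these entries, so their absolute values sum to at most $(H+1)\nu$. □

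The *signature* $\sigma(f)$ of $f\in V_t$ is the concatenation of $T_0(f),\dots,T_H(f)$. We now estimate the signatures of sections.

Let $[i,\phi]\in\mathbb R^I$ have entry $\langle\phi,\psi\rangle/\|\psi\|_1$ at each index $(i,\psi)$, and zeros elsewhere. Let $\alpha$ be a $t$-test of order $s'\le H$. By (2.2), $T_s(F_{\alpha,t})$ is obtained from $T_{s'+s}$ in two steps. Contract the first $s'$ positions with the vectors $[i_p,\phi_p]$, and keep only the tuples whose coordinates all exceed $t$. Let $v(\alpha,t)$ be the result of applying these steps to $\hat T_{s'+s}$ and concatenating over $s=0,\dots,H$.

**LEMMA 3.4.**

1. *For $f\in V_t$, we have $M^{-1}\|\sigma(f)\|\le\|f\|_1\le M\|\sigma(f)\|$.*
2. *$\|v(\alpha,t)-\sigma(F_{\alpha,t})\|\le\eta$.*
3. *For fixed $t$, the vectors $v(\alpha,t)$ lie in a space of dimension at most $D$. Their inner products can be computed in polynomial time if the factors of the tests are step functions of polynomial description length.*

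*Proof.* The nonzero entries of $\sigma(f)$ have only active indices, so there are at most $N^H$ of them. Each is at most $\|f\|_1$ in absolute value. Together with (2.3), this gives item 1.

The entries of $[i,\phi]$ lie in $[-1,1]$. Hence each of the $H+1$ blocks of $v(\alpha,t)$ has $L^1$ error at most $\nu$, which gives item 2.

For fixed $s'$ and $s$, the block is a row vector of length at most $r$, which depends on $\alpha$, times factors of $\hat T_{s'+s}$, which do not. This bounds the dimension. To take the inner product of two blocks, start from $\Gamma=1$ and work from the last position to the first. At each position, replace $\Gamma$ by $\sum_\iota W(\iota)\Gamma W'(\iota)^{\mathsf T}$. Here $W,W'$ are the two factors at that position, and $\iota$ runs over the indices of $\Lambda$ whose coordinate exceeds $t$. Finally multiply by the two row vectors. □

The vectors $v(\alpha,t)$ are never written down. Only their inner products are used.

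### 3.2. The Algorithm

For each $0\le t\le d$ and each *level* $0\le h\le H$, we keep a *library* $\mathcal L(t,h)$. It holds at most $2D$ of the $t$-tests $\beta$, each with an approximation $G_\beta$ of $F_{\beta,t}$.

**DEFINITION 3.5.** *The library $\mathcal L(t,h)$* covers *a $t$-test $\alpha$ if*
$$\min_c\ \Big\|v(\alpha,t)-\sum_{\beta\in\mathcal L(t,h)}c_\beta v(\beta,t)\Big\|^2+\theta^2\|c\|^2\ \le\ 3\theta^2 .\tag{3.1}$$
*In that case the* estimate *of $\alpha$ is $\sum_\beta c_\beta G_\beta$, for the minimizing $c$.*

Put $K=\theta^2\,\mathrm{Id}+\sum_\beta v(\beta,t)v(\beta,t)^{\mathsf T}$. The *leverage* of a member $\beta$ is $v(\beta,t)^{\mathsf T}K^{-1}v(\beta,t)$. Both the leverages and the minimizer in (3.1) can be computed from inner products by solving linear systems.

---

**Algorithm BOXES**

1. Run SKETCH, form the cells, and make all libraries empty.
2. Call RESOLVE$(\emptyset,0,H)$ and output the function that it builds.

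**Subroutine RESOLVE$(\alpha,t,h)$**

*Input:* a $t$-test $\alpha$ of order $H-h$.

1. If $h=0$, **fail**.
2. For $i=t+1,\dots,d$, do the following. "Covered" refers to $\mathcal L(i,h-1)$.
   - (a) For each cell $a$ of coordinate $i$, let $\alpha_a$ be $\alpha$ followed by $(i,1_a)$. Let $\mathcal A$ be the set of cells for which $\alpha_a$ is not covered. If $\mathcal A\ne\emptyset$, let $a^*$ be a longest cell in $\mathcal A$. For $a\in\mathcal A$, let $\alpha'_a$ be $\alpha$ followed by $\big(i,\,1_a-\frac{|a|}{|a^*|}1_{a^*}\big)$. For $a\notin\mathcal A$, let $\alpha'_a=\alpha_a$.
   - (b) If some $\alpha'_a$ is not covered, call RESOLVE$(\cdot,i,h-1)$ on $\alpha_a$, $\alpha_{a^*}$, $\alpha'_a$ in turn. At the first success, return to (a). If all three calls fail, **fail**.
   - (c) Now every $\alpha'_a$ is covered. Record its estimate as $G_{i,a}$. Let $u_i$ be uniform on the union of the cells in $\mathcal A$, or on $\Omega$ if $\mathcal A=\emptyset$.
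3. Let $G^{(d)}$ be the order zero entry of $v(\alpha,t)$. For $i=d,\dots,t+1$, set
$$G^{(i-1)}=u_i\otimes G^{(i)}+\sum_a(U_a-u_i)\otimes G_{i,a}.$$
4. Add $\alpha$ to $\mathcal L(t,h)$, with $G_\alpha=G^{(t)}$. If the library now has $2D+1$ members, remove one of least leverage. **Succeed**.

FIG. 3.1. *Algorithm BOXES*

---

The functions in Step 3 are stored as formulas that point to earlier functions, and are not expanded. A function stays in memory after its test leaves a library.

**LEMMA 3.6.** *BOXES takes polynomial time after the pass, and any output has the form stated in Theorem 3.1.*

*Proof.* We first count successful calls. Fix a library, and consider $\det(K/\theta^2)$ on the space of Lemma 3.4(3). It starts at $1$.

Apart from the top call, RESOLVE is called only on tests that are not covered. Such a test is still not covered when it is added, since only libraries of lower level change in between. By the ridge regression formula, the minimum in (3.1) equals $\theta^2v^{\mathsf T}K^{-1}v$, where $v=v(\alpha,t)$. Adding the test therefore multiplies the determinant by $1+v^{\mathsf T}K^{-1}v>4$.

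The leverages sum to at most $D$, so the least of $2D+1$ leverages is below $1/2$. Removing that member multiplies the determinant by one minus its leverage, which exceeds $1/2$. Thus every success at least doubles the determinant.

The determinant never exceeds $(1+2D\max\|v\|^2/\theta^2)^D$ after Step 4. The logarithm of this bound is polynomial, because $\theta\ge n^{-1/2}$ and $\|v\|^2$ has polynomial bit length. So the total number $P$ of successes is polynomial.

Call the at most three calls made in one execution of Step 2(b) a *group*. At most $P$ groups contain a success. Every other group consists of three failures and ends its parent call, so each call has at most one such group. Hence every call descends, through groups of the second kind only, from the top call or from a member of a group of the first kind. The number of calls is therefore at most $(3P+1)3^{H+1}$, which is polynomial.

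By Lemma 3.4(3), the work between calls is polynomial. All arithmetic is exact. Bit lengths do not accumulate, because the coefficients $c$ depend only on the tests and the sketch.

Finally, each $G^{(i-1)}$ is a sum of terms $\phi\otimes G'$. Here $\phi$ is constant on cells, and $G'$ is the function $G^{(i)}$ of some successful call. This is a matrix product form of width at most $P$. □

**LEMMA 3.7.** *The top call succeeds.*

*Proof.* If $H=d+1$, no call reaches level $0$, since $t$ increases with every nested call. So no call fails. Otherwise $k<(3/2)^H$, and the lemma is the case $h=H$ of the following claim.

CLAIM: *Suppose that $\alpha$ has order $H-h$, and that $F_{\alpha,t}$ is within $L^1$ distance $(H-h)\eta$ of a function of size less than $(3/2)^h$. If $h=0$, then every library covers $\alpha$. If $h\ge1$, then RESOLVE$(\alpha,t,h)$ succeeds.*

*Proof of Claim.* If $h=0$, then $\|F_{\alpha,t}\|_1\le H\eta$. Lemma 3.4 gives $\|v(\alpha,t)\|\le MH\eta+\eta\le\theta$, so $c=0$ satisfies (3.1).

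Let $h\ge1$, and consider an execution of Step 2(b) in which $\alpha'_a$ is not covered. Then $a\in\mathcal A$. Also $a\neq a^*$, because $v(\alpha'_{a^*},i)=0$. None of the three tests is covered.

The function $f=F_{\alpha,i-1}$ is a marginal of $F_{\alpha,t}$. It is therefore within $(H-h)\eta$ of some $f^\circ$ of size less than $(3/2)^h$. By Lemma 3.3,
$$\|E_if-f^\circ\|_1\le(H-h+1)\eta .$$
For each cell $e$, write $y_e=F_{\alpha_e,i}$, so that $E_if=\sum_eU_e\otimes y_e$. Choose $x_e\in e$ to minimize $\big\|y_e-|e|f^\circ(x_e,\cdot)\big\|_1$. A minimum is at most an average, so
$$\sum_e\big\|y_e-|e|f^\circ(x_e,\cdot)\big\|_1\le\|E_if-f^\circ\|_1\le(H-h+1)\eta .$$

Put $z=f^\circ(x_a,\cdot)$ and $z'=f^\circ(x_{a^*},\cdot)$. The sections of the three tests are
$$y_a,\qquad y_{a^*},\qquad y_a-\tfrac{|a|}{|a^*|}\,y_{a^*}.$$
Since $|a|\le|a^*|$, they are within $(H-h+1)\eta$ of $|a|z$, $|a^*|z'$ and $|a|(z-z')$, respectively. By Lemma 2.2, one of the three tests satisfies the hypothesis of the claim at level $h-1$. That test is not covered, so $h-1\ge1$. By induction, a call on it succeeds.

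Thus Step 2(b) never fails. The call terminates by Lemma 3.6, and so it succeeds. □

**LEMMA 3.8.** *Every function $G_\alpha$ built at level $h$ satisfies $\|G_\alpha-F_{\alpha,t}\|_1\le(28dmD)^hM\theta$.*

*Proof.* Let $\Delta_h$ be the largest error of a function built at level $h$, with $\Delta_0=0$.

We first bound the error of an estimate. Suppose that $\mathcal L(i,h-1)$ covers $\alpha'$ with coefficients $c$. Then $\|c\|_1\le\sqrt{6D}\le3D$. The function $g=F_{\alpha',i}-\sum_\beta c_\beta F_{\beta,i}$ lies in $V_i$. By (3.1) and Lemma 3.4(2),
$$\|\sigma(g)\|\le2\theta+(1+3D)\eta\le6D\theta .$$
So $\|g\|_1\le6DM\theta$, and the estimate of $\alpha'$ has error at most
$$6DM\theta+3D\Delta_{h-1}.\tag{3.2}$$
Note that the large factor $M$ does not multiply $\Delta_{h-1}$.

Now consider a successful call at level $h$. Put $f_i=F_{\alpha,i}$ and $s_a=F_{\alpha'_a,i}$, for the tests recorded in Step 2(c). We claim that
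$$E_if_{i-1}=u_i\otimes f_i+\sum_a(U_a-u_i)\otimes s_a .\tag{3.3}$$
Indeed, with $y_a=F_{\alpha_a,i}$,
$$E_if_{i-1}-\sum_aU_a\otimes s_a=\sum_{a\in\mathcal A}\tfrac{|a|}{|a^*|}\,U_a\otimes y_{a^*}.$$
The right side has the form $u_i\otimes g'$, with $g'=0$ if $\mathcal A=\emptyset$. Summing both sides over coordinate $i$ shows that $g'=f_i-\sum_as_a$. This proves (3.3).

Compare (3.3) with Step 3. By Lemma 3.3 and (3.2),
$$\|G^{(i-1)}-f_{i-1}\|_1\le\|G^{(i)}-f_i\|_1+\eta+2m\,(6DM\theta+3D\Delta_{h-1}).$$
Also $|G^{(d)}-f_d|\le\eta$. Summing over $i$ gives $\Delta_h\le14dmD\,(M\theta+\Delta_{h-1})$, and the lemma follows by induction. □

*Proof of Theorem 3.1.* We have $dmD=N^{O(1)}$ and $M\theta=N^{O(H)}/\sqrt n$. Combine Theorem 3.2 with Lemmas 3.6–3.8. □

**COROLLARY 3.9.** *If $F$ is a mixture of $k$ uniform distributions on $q$-boxes, the same guarantee holds with a probability distribution as output. This distribution can be evaluated in polynomial time and sampled in expected polynomial time. In particular, $N^{O(H)}/\epsilon^2$ samples suffice for error $\epsilon$.*

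*Proof.* The marginals $G_{\{1,\dots,i\}}$ are computable from the matrix product form. Define $\tilde G$ by drawing the coordinates in order. Coordinate $i$ is drawn in proportion to the positive part of the step function $G_{\{1,\dots,i\}}(x_1,\dots,x_{i-1},\cdot)$, or uniformly if that part is zero.

Let $p,p'$ be nonnegative vectors, with normalizations $\bar p,\bar p'$ under the same convention. Then $\|p\|_1\|\bar p-\bar p'\|_1\le2\|p-p'\|_1$. So the $i$th conditional distribution has $L^1$ error at most $2\|F-G\|_1$, on average over prefixes drawn from $F$. Replacing the conditionals one at a time gives $\|F-\tilde G\|_1\le2d\|F-G\|_1$. □

## 4. Sketching the moments: Proof of Theorem 3.2

Let $\hat T_0$ be the average of the labels $Y$. The orders $1\le s\le2H$ are treated in parallel. Fix one, and write $T=T_s$.

Let $T^{(p)}$ be $T$ viewed as a matrix with rows indexed by $I^p$ and columns by $I^{s-p}$. Let $T^{(p,\iota)}$ be the $I^{p-1}\times I^{s-p}$ matrix obtained by fixing the $p$th index to $\iota$.

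### 4.1. The pass

Let $r=(60H3^HN)^2$. For $0<p<s$, let $P_p$ be an $r\times I^p$ matrix with independent rows $r^{-1/2}g_1\otimes\dots\otimes g_p$. The $g_j\in\{-1,1\}^I$ are independent, and each has 4-wise independent uniform entries generated from a short seed. Let $Q_p$ be an $I^{s-p}\times r$ matrix whose columns are formed in the same way. Put $P_0=Q_s=1$.

**LEMMA 4.1.** *With probability at least $0.99$, the following holds for all $s$ and $p$. The matrix $P_p$ changes the length of each vector in the column space of $T^{(p)}$ by a factor between $1/2$ and $2$. The matrix $Q_p$ does the same for the row space.*

*Proof.* The vector $g=g_1\otimes\dots\otimes g_p$ satisfies $\mathbf E\,gg^{\mathsf T}=\mathrm{Id}$ and $\mathbf E\langle g,u\rangle^4\le3^p\|u\|^4$ (see [5]). To prove the inequality, write $\langle g,u\rangle=\sum_\iota g_1(\iota)\xi_\iota$. Its fourth moment is at most
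$$3\,\mathbf E\Big(\sum_\iota\xi_\iota^2\Big)^2\le3\Big(\sum_\iota(\mathbf E\,\xi_\iota^4)^{1/2}\Big)^2,$$
and induction on $p$ applies.

Let the columns of $O$ be an orthonormal basis of the column space. By Lemma 2.4 there are at most $N$ of them. The expected squared Frobenius norm of $O^{\mathsf T}P_p^{\mathsf T}P_pO-\mathrm{Id}$ is then at most $N^29^H/r$. So this norm exceeds $1/2$ with probability at most $1/(900H^2)$. The same bound holds for $Q_p$, and there are at most $8H^2$ matrices in all. □

During the pass we estimate the small matrices
$$A_p=P_pT^{(p)}Q_p\quad(0<p<s),\qquad C_p(\iota)=P_{p-1}T^{(p,\iota)}Q_p\quad(1\le p\le s,\ \iota\in I).$$

**LEMMA 4.2.** *In one pass, within the resource bounds of Theorem 3.2, one can compute estimates $\hat A_p$ and $\hat C_p(\iota)$, where $\hat C_p(\iota)=0$ outside a set $\Lambda$ of $N^{O(1)}$ indices. With probability at least $0.98$, all the estimates have spectral error at most a known number $\lambda$, with $n^{-1/2}\le\lambda\le N^{O(H)}n^{-1/2}$.*

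*Proof.* We have $T=\mathbf E[Y\,T_s(1_{\{X\}})]$, and $\|T_s(1_{\{x\}})\|_1\le(d(b+1))^s\le N^{2H}$. Substituting $Y\,T_s(1_{\{X\}})$ for $T$ defines the contribution of a sample to each $A_p$ and $C_p(\iota)$. A sample contributes to only $d(b+1)$ values of $\iota$. Each contribution is a sum, over increasing tuples of coordinates, of a product with one factor per position. Dynamic programming computes it in polynomial time.

Keep one counter for each entry of each $A_p$. For the $C_p$, write the indices as bit strings, and hash them pairwise independently into $\Theta(N^2)$ buckets. With probability at least $0.99$, no two active indices collide. For each $p$, each matrix position and each bucket, keep a *main counter* that sums the contributions of the indices in the bucket. For each bit, keep also a *bit counter* that sums only over those indices in which the bit is $1$.

Including the counter for $\hat T_0$, there are $J=N^{O(1)}$ counters over all orders. They are sums, so the order of the stream is irrelevant. Divide them by $n$ at the end. By Chebyshev's inequality, with probability at least $0.99$ all are within $\tau=N^{2H}\sqrt{100J/n}$ of their means.

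Decode a bucket by setting a bit to $1$ exactly when its counter exceeds half the main counter in absolute value. If the resulting string is an index that hashes to this bucket, give it the value of the main counter. All other estimates are zero.

At most one index of the bucket has a nonzero true value, by Lemma 2.4. If this value exceeds $3\tau$ in absolute value, every bit is decoded correctly. Otherwise the main counter is at most $4\tau$ in absolute value. In both cases every entry has error at most $4\tau$. Take $\lambda$ to be a rational number between $4r\tau$ and $8r\tau$, and let $\Lambda$ be the set of decoded indices. □

### 4.2. Reconstruction

Define
$$W_p(\iota)=\hat C_p(\iota)\hat A_p^{\mathsf T}\big(\hat A_p\hat A_p^{\mathsf T}+\lambda^2\mathrm{Id}\big)^{-1}\quad(p<s),\qquad W_s(\iota)=\hat C_s(\iota).$$
SKETCH outputs $\hat T_s(\iota_1,\dots,\iota_s)=W_1(\iota_1)\cdots W_s(\iota_s)$.

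**LEMMA 4.3.** *On the events of Lemmas 4.1 and 4.2, every entry of $\hat T_s-T_s$ is at most $42^s\lambda$ in absolute value.*

*Proof.* Fix $\iota_1,\dots,\iota_s$. Let $t_p$ be the row of $T^{(p)}$ indexed by $(\iota_1,\dots,\iota_p)$. For $p<s$, put $\gamma_p=W_1(\iota_1)\cdots W_p(\iota_p)$, with $\gamma_0=1$, and
$$e_p=\|\gamma_pP_pT^{(p)}-t_p\|+\lambda\|\gamma_p\| .$$
Thus $e_0=\lambda$.

Let $1\le p\le s$ and $y=\gamma_{p-1}\hat C_p(\iota_p)$. The vector $\gamma_{p-1}P_{p-1}T^{(p,\iota_p)}-t_p$ lies in the row space of $T^{(p)}$. It is also a subvector of $\gamma_{p-1}P_{p-1}T^{(p-1)}-t_{p-1}$. Therefore
$$\|y-t_pQ_p\|\le2e_{p-1}.\tag{4.1}$$

Suppose that $p<s$. Then $\gamma_p$ minimizes $\|\gamma\hat A_p-y\|^2+\lambda^2\|\gamma\|^2$. On the column space of $T^{(p)}$, the matrix $P_p$ has a left inverse of norm at most $2$. So there is $\gamma^*$ with $\|\gamma^*\|\le2$ and $\gamma^*P_pT^{(p)}=t_p$. By (4.1), $\|\gamma^*\hat A_p-y\|\le2e_{p-1}+2\lambda$.

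Comparing $\gamma_p$ with $\gamma^*$ shows that both $\|\gamma_p\hat A_p-y\|$ and $\lambda\|\gamma_p\|$ are at most $Z=2e_{p-1}+4\lambda$. It follows that
$$\|(\gamma_pP_pT^{(p)}-t_p)Q_p\|\le\lambda\|\gamma_p\|+\|\gamma_p\hat A_p-y\|+\|y-t_pQ_p\|\le3Z .$$
By Lemma 4.1, $e_p\le7Z=14e_{p-1}+28\lambda$. Hence $e_p\le42^p\lambda$.

For $p=s$, the left side of (4.1) is the error of the entry. □

Both $\hat T_s$ and $T_s$ vanish unless every index is active or lies in $\Lambda$. So
$$\|\hat T_s-T_s\|_1\le\big(42(N+|\Lambda|)\big)^{2H}\lambda .$$
Let $\nu$ be this bound, with $|\Lambda|$ replaced by its upper bound $J$. This proves Theorem 3.2. □

## 5. Nearly matching bounds on the number of samples

We now show that additional passes cannot replace the long stream. The argument follows the method of Dagan and Shamir [10], who proved bounds of this kind for detecting weak correlations. We include a short proof with the parameters that we need. The output of an algorithm is taken to be a function of its final memory state and its random bits. Let $d_H$ denote Hellinger distance.

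**FACT 5.1** ([20]; see also [4]). *Suppose that $B$ players run a communication protocol on independent inputs, each drawn from $\mu_0$ or $\mu_1$. Let $\Pi_0$, $\Pi_1$ and $\Pi^{(j)}$ be the laws of the transcript when no player, every player, and only player $j$ receives $\mu_1$. Then $d_H^2(\Pi_0,\Pi_1)\le C\sum_jd_H^2(\Pi_0,\Pi^{(j)})$, for an absolute constant $C$.*

**THEOREM 5.2.** *Let $2\le k<2^d$, $R=\binom d{\lfloor\log_2k\rfloor}$ and $\epsilon\le1/3$. Suppose that an $\ell$-pass algorithm with $S\ge1$ bits of memory learns every mixture of $k$ boxes in $\{0,1\}^d$ to error $\epsilon$, with probability $2/3$, from $n$ samples in random order. Then*
$$n=\Omega\left(\frac{\min\{R,1/\epsilon\}}{\ell S\epsilon^2}\right).$$

*Proof.* Put $\delta=3\epsilon$ and $\kappa=n\delta^2$. For each set $A$ of $\lfloor\log_2k\rfloor$ coordinates, let $\chi_A$ be its parity character, and let $F_A=2^{-d}(1+\delta\chi_A)$. This is a mixture of $1+2^{|A|-1}\le k$ subcubes. Distinct $F_A$ are at distance $\delta>2\epsilon$, so the algorithm identifies $A$. Fix its random bits so that it succeeds with probability at least $2/3$ for a uniformly random $A$.

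Divide the stream as evenly as possible among $B\ge2\kappa$ players, who pass the memory state along. Player $j$ holds $n_j$ samples. (To apply Fact 5.1, pad the inputs with samples that are ignored.) Let $\Pi_0$ and $\Pi_A$ be the laws of the transcript under uniform samples and under $F_A$. Their variation distance is at least $2/3-1/R\ge1/6$ on average over $A$. Hence $\mathbf E_A\,d_H^2(\Pi_0,\Pi_A)=\Omega(1)$. Also $\kappa=\Omega(1)$, because the $\chi^2$ divergence of the entire stream from uniform is at most $e^\kappa-1$.

Expectations below are under uniform samples. Let $\omega_j$ consist of the at most $2\ell S$ bits that player $j$ receives and sends. Given the transcript, the law of this player's input depends only on $\omega_j$. So if only player $j$ receives $F_A$, the $\chi^2$ divergence of the transcript from $\Pi_0$ is
$$\mathbf E\Big(\mathbf E\Big[\prod_x(1+\delta\chi_A(x))-1\ \Big|\ \omega_j\Big]\Big)^2,\tag{5.1}$$
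where $x$ runs over the player's samples.

Split the inner expression into its linear part $\delta\sum_x\chi_A(x)$ and a remainder. The remainder has second moment $(1+\delta^2)^{n_j}-1-n_j\delta^2$. This is zero if $n_j\le1$. Otherwise $n_j\le2n/B$, and it is at most $(2\kappa/B)^2$.

For the linear part, fix a value of $\omega_j$ of probability $p$. Let $\mu$ be the vector with entries $\mu_A=\mathbf E[\sum_x\chi_A(x)\mid\omega_j]$. If $\mu\ne0$, the function $g=\sum_A\mu_A\chi_A/\|\mu\|$ has mean $0$, variance $1$, and $|g|\le\sqrt R$. For $0<u\le R^{-1/2}$, Jensen's inequality gives
$$p\,e^{u\|\mu\|}\le\mathbf E\,e^{u\sum_xg(x)}\le e^{n_ju^2}.$$
Optimizing over $u$ yields $\|\mu\|^2=O(n_j\ln(1/p)+R\ln^2(1/p))$. Since $\omega_j$ takes at most $2^{2\ell S}$ values, $\mathbf E\|\mu\|^2=O(n_j\ell S+R\ell^2S^2)$.

Squared Hellinger distance is at most $\chi^2$ divergence. Average (5.1) over $A$, sum over $j$, and apply Fact 5.1. This gives
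$$\frac{\kappa\ell S}R+B\delta^2\ell^2S^2+\frac{\kappa^2}B=\Omega(1).$$
Take $B=\lceil C'\kappa^2\rceil$ for a large constant $C'$. As $\kappa=\Omega(1)$, we have $2\kappa\le B=O(\kappa^2)$, and the last term can be absorbed. So $\kappa\ell S/R=\Omega(1)$ or $\kappa\delta\ell S=\Omega(1)$. □

Suppose that $k\le d^{O(1)}$, so that $R=d^{\Theta(\log k)}$, and take $\epsilon=1/R$. If passes and memory are bounded by a fixed polynomial in $k$, $d$ and $\log n$, the theorem gives $n\ge d^{\Omega(\log k)}/\epsilon^2$ once $k$ exceeds a constant. In this range, Corollary 3.9 is optimal up to the constant in the exponent.

## 6. Learning bounded mixtures in $\mathbb R^d$

**THEOREM 6.1.** *Let $F$ be the density of a mixture of $k$ uniform distributions on axis-aligned boxes in $[0,1]^d$, and let a bound $w\ge F$ be given. With probability at least $9/10$, one pass over*
$$n=(kd\log(2w/\epsilon))^{O(\min\{d,\log k\})}/\epsilon^2$$
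*samples in arbitrary order yields a distribution within $L^1$ distance $\epsilon$ of $F$. Memory, time per sample and final time are polynomial in $k$, $d$ and $\log(2w/\epsilon)$.*

*Proof.* Let $b=\lceil\log_2(400kdwn)\rceil$. Truncate the samples to $b$ bits per coordinate and apply Corollary 3.9. Spread the output uniformly over the cubes of the grid.

For the analysis, enlarge each box $B_j$ to the smallest grid box $B_j'$ containing it, and call the new mixture $F'$. Each side of $B_j$ has length at least $\mathrm{vol}(B_j)$, and grows by at most $2\cdot2^{-b}$. Therefore
$$\|U_{B_j}-U_{B_j'}\|_1=2\Big(1-\frac{\mathrm{vol}(B_j)}{\mathrm{vol}(B'_j)}\Big)\le\frac{4d\,2^{-b}}{\mathrm{vol}(B_j)} .$$
Since $w_j/\mathrm{vol}(B_j)\le w$, we get $\|F-F'\|_1\le4kdw2^{-b}\le1/(100n)$. So the samples can be coupled with $n$ samples from $F'$, with all of them equal with probability at least $0.99$.

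The total error is at most $(4kdb)^{O(H)}/\sqrt n+1/(100n)$. This is at most $\epsilon$ for the stated $n$, when the constant in the exponent is large enough. □

## 7. Learning ensembles of decision trees

Theorem 3.1 allows negative weights, so it applies to classification.

**THEOREM 7.1.** *Let $X$ be drawn from a mixture of $k$ boxes in $\Omega^d$. Let $Y\in\{-1,1\}$, and suppose that $\mathbf E[Y\mid X=x]$ is a linear combination of indicators of $k$ boxes. With probability at least $9/10$, one pass over $n=(kdb)^{O(\log k)}/\epsilon^2$ labeled samples yields a classifier whose error is within $\epsilon$ of the Bayes error. Memory, time per sample and final time are polynomial in $k,d,b,\log n$.*

*Proof.* An intersection of boxes is a box or is empty. Hence $F(x)=\Pr[X=x]\,\mathbf E[Y\mid X=x]$ satisfies (2.1) with $k^2$ boxes. Apply Theorem 3.1 and output the sign of $G$. The excess error is the sum of $|F(x)|$ over the points where the signs of $F$ and $G$ differ. This is at most $\|F-G\|_1$. □

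The hypothesis on $Y$ holds when its conditional mean is a weighted sum of axis-aligned regression trees with $k$ leaves in total. It also holds for a $k$-leaf decision tree with any number of coin-tossing nodes.

## 8. Conclusions and further research

Mixtures of axis-aligned boxes can be learned in any dimension in a single pass, with the length of the stream as the only super-polynomial cost. In the range described in Section 5, that length is necessary for every algorithm with polynomial memory and polynomially many passes.

Several questions remain. Our memory is a large polynomial, while the mixture has a description of only $\tilde O(kdb)$ bits. We do not know how closely this can be approached with polynomial decoding time. We also do not know whether the output can be made a mixture of polynomially many boxes within the same resources. Finally, Lemma 2.2 relies on all the boxes sharing one set of axes, and it would be interesting to find a substitute for boxes with unrelated orientations.
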